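# Lower Bounds for Data-driven Reachability with Christoffel Functions and No Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The reach set of a dynamical system can be estimated from sampled states by a sublevel set of an empirical Christoffel polynomial. If the level is chosen on a separate calibration set, about $\epsilon^{-1}\log(1/\delta)$ calibration points give coverage $1-\epsilon$ with confidence $1-\delta$. Two methods dispense with this set: transductive conformal prediction, and thresholding at the largest value on the training sample. We prove lower bounds for both, in every dimension $n\ge2$ and every degree $d$. Let $s(d)=\binom{n+d}{n}$.

The transductive method has been claimed to inherit the calibrated guarantee. We show that its sample complexity is instead of order $s(d)+1/(\epsilon\delta)$ whenever $1/s(d)\le\delta\le1/6$, with absolute constants. In this range Markov's inequality is therefore the best possible analysis, up to a constant. The hard distributions are built from torsion points of an elliptic curve.

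For the in-sample threshold, we show that the Vapnik–Chervonenkis bound, which grows with $s(2d)$, is optimal up to logarithmic factors whenever the dimension or the degree is fixed.

## 1. Introduction

Data-driven reachability analysis replaces a model of the dynamics by a sample of reachable states. From this sample one computes a set that should contain a fraction $1-\epsilon$ of the state distribution, with probability at least $1-\delta$. This is a *probably approximately correct* (PAC) guarantee. Sublevel sets of Christoffel polynomials are attractive for this purpose because they follow nonconvex shapes and are cheap to compute (Lasserre and Pauwels, 2019).

Tebjou, Frehse and Chamroukhi (2023) fit the polynomial on a training set and choose the level on $N$ further calibration points. They prove that

$$\mathbb P(\text{coverage error}>\epsilon)\le(1-\epsilon)^N. \tag{1}$$

They also consider two ways of using a single sample for both tasks. One is the in-sample threshold of Devonport et al. (2021), whose guarantee they record as their Conjecture 1. The other is a transductive conformal region, for which their Section 3.2 asserts without proof that (1) still holds. We ask which guarantees these two methods can have.

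**Related Work.** Devonport et al. (2021) derive their guarantee from the Vapnik–Chervonenkis (VC) dimension of polynomial sublevel sets. They suggest that special properties of Christoffel functions could improve it significantly. Later work gives data-dependent PAC-Bayes bounds (Devonport et al., 2023) and compares calibration methods (Dietrich et al., 2026). Liu et al. (2026) prove lower bounds for Hausdorff accuracy. A lower bound for coverage alone has to concern a specific estimator, since $\mathbb R^n$ has no coverage error.

Split conformal prediction has PAC guarantees for every score (Vovk, 2012). For transductive, or full, conformal prediction, positive results are known under stability or distributional assumptions (Liang and Barber, 2025; Gibbs and Candès, 2025). The closest negative result is due to Bian and Barber (2023). They design a learning algorithm that computes a modular sum of the data and thereby destroys PAC coverage. We borrow their idea of a modular sum. In our setting the score is prescribed, so the geometry of the data must make the Christoffel polynomial compute the sum.

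Finite subgroups of cubic curves are a classical source of point sets with many dependencies (Burr et al., 1974). Placing a hard instance in a part of the distribution with mass of order $\epsilon$ follows Ehrenfeucht et al. (1989). The separation of training and test scores in Section 4 is related to fingerprinting arguments for private covariance estimation, where the square of the dimension also appears (Kamath et al., 2022).

**Contributions.**

- We determine the sample complexity of the transductive method up to absolute constants for $1/s(d)\le\delta\le1/6$. It depends linearly on $1/\delta$. As $\delta\to0$ with $s(d)\ge4/\delta$, our bound on the coverage error is within a factor $e+o(1)$ of Markov's inequality.
- We refute (1) for the transductive method at the parameters used by Tebjou et al. (2023).
- We show that the in-sample threshold needs order $s(2d)/\epsilon$ samples, up to a factor $C^{\min(n,d)}\log n$. For $d=1$ we obtain order $n^2/\epsilon$ with no logarithmic loss.

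**Structure of the paper.** Section 2 defines the estimators and collects the upper bounds. Section 3 treats the transductive method, and Section 4 the in-sample threshold. Section 5 lists the remaining gaps.

## 2. Reach Set Approximation without a Calibration Set

### 2.1 Preliminaries

Throughout, $n\ge2$, $d\ge1$ and $s=s(d)$. We will use

$$s(2d)\le\min\{s^2,\,2^ns\}. \tag{2}$$

The first bound holds because each monomial of degree at most $2d$ is a product of two of degree at most $d$. The second follows from $s(2d)/s=\prod_{i=1}^n\frac{2d+i}{d+i}$.

Let $v(x)\in\mathbb R^s$ list the monomials of degree at most $d$. For a list of states $\mathcal D=(x^1,\dots,x^N)$, put

$$A_{\mathcal D}=\sum_{i=1}^N v(x^i)v(x^i)^\top,\qquad q_{\mathcal D}(x)=v(x)^\top A_{\mathcal D}^{-1}v(x).$$

The empirical Christoffel polynomial is $Nq_{\mathcal D}$. It does not depend on the choice of polynomial basis. We write $\mathcal D+x$ and $\mathcal D-x^i$ for adding and deleting one entry. The in-sample and transductive estimates are

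$$\hat S_{\rm in}=\{x: q_{\mathcal D}(x)\le\max_i q_{\mathcal D}(x^i)\},\qquad \hat S_{\rm tr}=\{x: q_{\mathcal D+x}(x)\le\max_i q_{\mathcal D+x}(x^i)\}.$$

The second set is the transductive region $C_{\mathcal D}^{1/N}$ of Tebjou et al. (2023).

Let $\mathcal D$ be drawn i.i.d. from $\mu$. The coverage errors are $\mathrm{err}_{\rm in}=1-\mu(\hat S_{\rm in})$ and $\mathrm{err}_{\rm tr}=1-\mu(\hat S_{\rm tr})$. We set both to zero if $A_{\mathcal D}$ is singular, so singular samples never contribute to a lower bound.

The *sample complexity* $N_{\rm in}(\epsilon,\delta)$ is the least $N_0\ge s$ such that $\mathbb P(\mathrm{err}_{\rm in}>\epsilon)\le\delta$ for all $N\ge N_0$ and all absolutely continuous $\mu$. We define $N_{\rm tr}$ in the same way. For comparison, (1) shows that the split method needs at most $s+\lceil\epsilon^{-1}\log(1/\delta)\rceil$ samples in total.

### 2.2 Upper Bounds

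**Lemma 1.** Suppose $A_{\mathcal D}$ is invertible. Then $x\notin\hat S_{\rm tr}$ if and only if

$$\det A_{\mathcal D}<\det A_{\mathcal D+x-x^i}\quad\text{for all }i.$$

Moreover, $\hat S_{\rm in}\subseteq\hat S_{\rm tr}$.

*Proof.* Deleting an entry $y$ from $\mathcal D+x$ multiplies the determinant by $1-q_{\mathcal D+x}(y)$. This gives the equivalence. The rank-two update formula and Cauchy–Schwarz give

$$\frac{\det A_{\mathcal D+x-x^i}}{\det A_{\mathcal D}}=(1+q_{\mathcal D}(x))(1-q_{\mathcal D}(x^i))+\bigl(v(x)^\top A_{\mathcal D}^{-1}v(x^i)\bigr)^2\le1+q_{\mathcal D}(x)-q_{\mathcal D}(x^i).$$

If $x\in\hat S_{\rm in}$, the right side is at most $1$ for some $i$. ∎

Theorem 1 of Devonport et al. (2021) and Lemma 1 yield

$$N_{\rm tr}\le N_{\rm in}\le\Bigl\lceil\frac5\epsilon\Bigl(\log\frac4\delta+s(2d)\log\frac{40}\epsilon\Bigr)\Bigr\rceil. \tag{3}$$

The bound on $N_{\rm in}$ is the statement that Tebjou et al. call Conjecture 1, because the same data determine the polynomial and the threshold. This dependence is harmless. The underlying VC inequality holds simultaneously for all sets $\{P\ge0\}$ with $\deg P\le2d$ that contain the sample.

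Among $N+1$ exchangeable points, at most one has the strictly largest score. Hence $\mathbb E\,\mathrm{err}_{\rm tr}\le1/(N+1)$, and Markov's inequality gives

$$\mathbb P\Bigl(\mathrm{err}_{\rm tr}>\frac1{N\delta}\Bigr)\le\delta,\qquad N_{\rm tr}\le\max\Bigl\{s,\Bigl\lceil\frac1{\epsilon\delta}\Bigr\rceil\Bigr\}. \tag{4}$$

### 2.3 From Distributions to Systems

Our constructions use atoms. The next lemma converts them into polynomial systems with continuous state distributions.

**Lemma 2.** Fix $N$ and either estimator. Suppose that $\mathbb P(\mathrm{err}>\epsilon)>\delta$ for some Borel distribution $\mu$. Then the same holds for an absolutely continuous distribution, which can be taken to be the image of the uniform distribution on $[0,1]^n$ under a polynomial map.

*Proof.* Write $\mu$ as the image of the uniform distribution under a measurable map $f$, and choose polynomial maps $f_j\to f$ almost everywhere. By adding small multiples of the identity, we ensure that no Jacobian determinant vanishes identically. The image distributions are then absolutely continuous.

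Couple all samples through their initial states. The set of pairs $(\mathcal D,x)$ with $A_{\mathcal D}$ invertible and $x\notin\hat S$ is open. Fatou's lemma in the test point therefore gives $\liminf_j\mathrm{err}_j\ge\mathrm{err}$ almost surely. Fatou's lemma in the sample then gives $\liminf_j\mathbb P(\mathrm{err}_j>\epsilon)>\delta$. ∎

## 3. Limits of Transductive Conformal Prediction

By Lemma 1, the transductive region misses many points when $\det A_{\mathcal D}$ is exceptionally small and exchanging one point restores it. We will make this happen whenever certain labels sum to zero in a group of order $M$. That event has probability about $1/M$, and it leaves a mass of order $M/N$ uncovered.

### 3.1 Elliptic Curves in the State Space

Let $E$ be a smooth real cubic $Y^2=X^3+\alpha X+\beta$, whose neutral element $O$ is the point at infinity. Let $L_j$ be the real span of the functions $X^aY^b$ with $b\in\{0,1\}$ and $2a+3b\le j$. Here $2a+3b$ is the order of the pole at $O$, and $\dim L_j=j$ for $j\ge1$. We use two classical facts.

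- The identity component of $E(\mathbb R)$ is a circle group, so it has cyclic subgroups of every order.
- (Abel's theorem.) A set $U$ of $j\ge1$ distinct points of $E(\mathbb R)\setminus\{O\}$ lies in the zero set of a nonzero element of $L_j$ if and only if $\sum_{a\in U}a=O$.

Call $k\ge3$ *admissible* if, for some $E$, there are $g_0,\dots,g_n\in\bigcup_jL_j$ such that the space $W$ of forms of degree $d$ in $g_0,\dots,g_n$ contains $L_k$. Necessarily $k\le\dim W\le s$.

**Lemma 3.** There is an admissible $k\ge s/4$. For $n=2$, the value $k=3d$ is admissible.

*Proof.* First let $n\ge3$. The maximal rank theorem (Larson, 2017, Theorem 1.2; the case needed here is due to Ballico and Ellia) implies the following. For $h\ge n+1$ there is a smooth complex curve $\Gamma\subset\mathbb P^n$ of genus one and degree $h$ such that the restriction map

$$H^0(\mathcal O_{\mathbb P^n}(d))\to H^0(\mathcal O_\Gamma(d))$$

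is injective or surjective. These spaces have dimensions $s$ and $dh$.

Take $h=\lfloor s/d\rfloor$. We have $h\ge n+1$, since $s(1)=n+1$ and $s(j)-s(j-1)\ge n+1$ for $j\ge2$. As $dh\le s$, the map is surjective. Every line bundle of degree $h$ on $\Gamma$ has the form $\mathcal O(hO)$ for a suitable origin $O$. Hence, for some complex $\alpha,\beta$, there are $g_i\in L_h\otimes\mathbb C$ whose forms of degree $d$ span $L_{dh}\otimes\mathbb C$.

At this choice, the discriminant and some maximal minor of the restriction map are nonzero. Their product is a nonzero polynomial in $\alpha$, $\beta$ and the coefficients of the $g_i$, so it is also nonzero at a real point. Thus $k=dh\ge s/2$ is admissible.

Now let $n=2$. The monomials of degree at most $d$ in $X,Y$ realize all pole orders $0,2,3,\dots,3d$. So $(1,X,Y)$ makes $3d$ admissible, and $3d\ge s/4$ for $d\le20$.

For $d\ge21$, put $a=\lfloor(2d+5)/7\rfloor$ and use $(1,X,g)$ with $g=Y+X^a$. For $0\le i,j<a$ and $b\in\{0,1\}$, the function

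$$X^{aj+i}Y^b=X^i(g-Y)^jY^b$$

is a combination of terms $X^ig^{j-l}Y^{l+b}$ with $0\le l\le j$. Since $Y^2$ is cubic in $X$ and $Y=g-X^a$, the factor $Y^{l+b}$ has degree at most $a+3l/2$ in $(X,g)$. Each term therefore has degree at most $(7a-5)/2\le d$. So $k=2a^2-1$ is admissible. Finally, $a\ge(2d-1)/7$ gives $k\ge(d+1)(d+2)/8=s/4$ for $d\ge21$. ∎

### 3.2 A Zero-sum Construction

Let $M$ be prime and $0<p\le1/M$. Draw $N$ independent *labels*. A label equals each element of $\mathbb Z/M$ with probability $p$, and is blank otherwise. Let $K$ count the non-blank labels. Let $T\subseteq\mathbb Z/M$ be the set of values that occur, and let $\Sigma T$ be the sum of its elements, each counted once.

**Proposition 4.** Let $k$ be admissible, let $0\le t<\min\{k,M\}$ be an integer, and put $\mathcal E=\{K\le N-s-1,\ |T|\le t\}$. There are distributions $\mu_\eta$ on $\mathbb R^n$ such that

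$$\liminf_{\eta\to0}\ \mathbb P_{\mu_\eta}\bigl(\mathrm{err}_{\rm tr}\ge(M-1-t)p\bigr)\ \ge\ \mathbb P(\mathcal E,\ \Sigma T=0)\ \ge\ \frac{\mathbb P(\mathcal E)}M.$$

*Proof.* For the second inequality, condition on $K$ and $|T|$. The conditional law of $T$ is translation invariant, and translation by $a$ adds $|T|a$ to $\Sigma T$. Since $M$ is prime, $\Sigma T$ is uniform when $0<|T|<M$. It is zero when $T$ is empty.

We prove the first inequality in four steps.

*Step 1: the distribution.* Take $E$, $g_i$ and $W$ from the definition of admissibility, and identify $\mathbb Z/M$ with a subgroup $G\subset E(\mathbb R)$. Since $1\in W$, the $g_i$ have no common zero outside $O$. A generic real linear change of the $g_i$ preserves $W$. After such a change, $g_0$ has the largest pole order $h$ among them and has no zero on $G\setminus\{O\}$. The map

$$\gamma=(g_1/g_0,\dots,g_n/g_0)$$

is then defined on $G$ and analytic near $O$. We write $\gamma(z)$ for its expression in a real local parameter $z$ centered at $O$.

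Put $\omega=dh+1$. A label $a\in G\setminus\{O\}$ produces the state $\gamma(a)$. A label that is blank or equal to $O$ produces the *background* state

$$\gamma(\eta\xi)+\eta^\omega\zeta,$$

where $(\xi,\zeta)$ is drawn independently and uniformly from $[0,1]\times[0,1]^n$. This defines $\mu_\eta$ for small $\eta>0$, and it couples the samples for all $\eta$.

*Step 2: an adapted basis.* Choose a basis $f_1,\dots,f_\rho$ of $W$ with strictly increasing pole orders. Since $L_k\subseteq W$, the functions $f_1,\dots,f_j$ span $L_j$ for $j\le k$. Choose polynomials $P_l$ of degree at most $d$ with $P_l\circ\gamma=f_l/g_0^d$. The vanishing orders $w_l$ of these functions at $O$ satisfy

$$dh=w_1>w_2>\dots>w_\rho\ge0.$$

For a nonzero polynomial $P$, expand $P(\gamma(z)+y)$ as a power series. Give $z$ weight $1$ and each coordinate of $y$ weight $\omega$. Call the nonzero part of lowest weight the *initial form* of $P$. For $l\le\rho$, the initial form of $P_l$ is a multiple of $z^{w_l}$, because $w_l<\omega$.

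The polynomials of degree at most $d$ that vanish on $\gamma$ form a space of dimension $s-\rho$. Their initial forms have weight at least $\omega$. Choose a basis $P_{\rho+1},\dots,P_s$ of this space compatible with the filtration by lowest weight, and call these weights $w_{\rho+1},\dots,w_s$. The initial forms $\psi_1,\dots,\psi_s$ of $P_1,\dots,P_s$ are then linearly independent.

We compute all matrices in the basis $v=(\eta^{-w_l}P_l)_{l\le s}$. At a background state, $v$ converges to $\psi(\xi,\zeta)$ as $\eta\to0$. This limit lies in any fixed linear hyperplane with probability zero. So, almost surely, any $s$ of the background limits are linearly independent.

*Step 3: determinants.* Fix such an outcome. Consider a list $\mathcal D'$ of $N$ states that consists of at least $s$ of the background states, together with atoms whose labels form the set $U\subseteq G\setminus\{O\}$. The background contribution to $A_{\mathcal D'}$ has a positive definite limit, and each atom has multiplicity between $1$ and $N$. Comparison in the positive semidefinite order shows that, for small $\eta$, $\det A_{\mathcal D'}$ lies between two positive constant multiples of

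$$\Delta_\eta(U)=\det\Bigl(I+\sum_{a\in U}v(\gamma(a))v(\gamma(a))^\top\Bigr).$$

The constants do not depend on $\eta$. The function $\Delta_\eta$ is nondecreasing in $U$. By Cauchy–Binet,

$$\Delta_\eta(U)=\sum_{\substack{H\subseteq\{1,\dots,\rho\},\ J\subseteq U\\|H|=|J|}}\eta^{-2\sum_{l\in H}w_l}\,\Bigl[\det\bigl(f_l(a)/g_0(a)^d\bigr)_{l\in H,\,a\in J}\Bigr]^2.$$

Let $1\le j=|U|<k$. Then $w_j>0$, so the sum of weights is uniquely maximized by $H=\{1,\dots,j\}$, which forces $J=U$. Abel's theorem determines whether the corresponding coefficient vanishes. We obtain

$$\lim_{\eta\to0}\eta^{2(w_1+\dots+w_j)}\Delta_\eta(U)\quad\text{is}\quad\begin{cases}\text{zero}&\text{if }\Sigma U=O,\\ \text{positive}&\text{if }\Sigma U\ne O.\end{cases} \tag{5}$$

*Step 4: exchanges.* Suppose that $\mathcal E$ holds and $\Sigma T=O$. Put $U=T\setminus\{O\}$, and take $a\in G\setminus(U\cup\{O\})$. Each list $\mathcal D+\gamma(a)-x^i$ retains at least $s$ background states.

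If $U$ is nonempty, the label set of this list contains $U'=(U\setminus\{b\})\cup\{a\}$ for some $b\in U$. Here $|U'|=|U|$ and $\Sigma U'=a-b\ne O$. By (5), $\Delta_\eta(U')/\Delta_\eta(U)\to\infty$. If $U$ is empty, the same holds with $U'=\{a\}$, because $\Delta_\eta(\emptyset)=1$.

By Lemma 1, $\gamma(a)\notin\hat S_{\rm tr}$ for all small $\eta$. There are at least $M-1-t$ such labels $a$, each of probability $p$. Fatou's lemma completes the proof. ∎

### 3.3 Sample Complexity

**Theorem 5.** Let $N\ge2s$ and $0<\delta\le1/6$. There is an absolutely continuous $\mu$ with

$$\mathbb P\Bigl(\mathrm{err}_{\rm tr}>\frac{\min\{s,1/\delta\}}{128\,N}\Bigr)>\delta. \tag{6}$$

Moreover, for every $c<1/e$ there is $\delta_0>0$, depending only on $c$, such that the threshold in (6) can be replaced by $c/(N\delta)$ whenever $4/s\le\delta\le\delta_0$.

*Proof.* Take $k$ from Lemma 3 and put $m=\min\{k,1/(3\delta)\}\ge2$. By Bertrand's postulate there is a prime $M\in(m/2,m]$. Set $p=1/(4N)$ and $t=\lfloor(M-1)/2\rfloor$.

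Since $\mathbb EK=M/4$, we have $K<M/2$ with probability at least $1/2$. This event implies $\mathcal E$. Hence $\mathbb P(\mathcal E)/M\ge1/(2M)>\delta$, while

$$(M-1-t)p\ge\frac M{16N}>\frac m{32N}\ge\frac{\min\{s,1/\delta\}}{128N}.$$

Proposition 4 and Lemma 2 give (6).

For the second claim, fix a small $\theta>0$ with $(1/e-\theta)(1-2\theta)>c$. For small $\delta$, the prime number theorem gives a prime $M\in[(1-2\theta)/\delta,(1-\theta)/\delta]$. Then $M\le s/4\le k$. Set $p=1/N$ and $t=\lfloor(1-1/e+\theta)M\rfloor-1$.

The variables $K$ and $|T|$ have means $M$ and $M(1-(1-1/N)^N)$. Both have variance at most $M$; for $|T|$ this holds because the indicators of occurrence are negatively correlated. By Chebyshev's inequality, $\mathbb P(\mathcal E)\to1$ as $\delta\to0$, uniformly in the other parameters. So $\mathbb P(\mathcal E)/M>\delta$ for small $\delta$, and $(M-1-t)p>c/(N\delta)$. We conclude as before. ∎

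**Corollary 6.** There is an absolute constant $c>0$ such that, for $\epsilon\le1/8$ and $\delta\le1/6$,

$$N_{\rm tr}(\epsilon,\delta)\ge c\Bigl(s+\frac{\min\{s,1/\delta\}+\log(1/\delta)}\epsilon\Bigr).$$

If $\delta\ge1/s$, then $N_{\rm tr}=\Theta\bigl(s+1/(\epsilon\delta)\bigr)$ with absolute constants. If $\delta<1/s$, the lower bound matches (3) up to a factor $O(2^n\log(1/\epsilon))$.

*Proof.* By Theorem 5, the guarantee fails for every $N$ with $2s\le N\le\min\{s,1/\delta\}/(128\epsilon)$.

Next apply Proposition 4 with $M=2$, $t=0$ and $p=2\epsilon$. For $N>s$, its middle term equals $(1-4\epsilon)^N\ge e^{-8\epsilon N}$. By Lemma 2, the guarantee also fails for $s<N<\log(1/\delta)/(8\epsilon)$.

Together with $N_{\rm tr}\ge s$, these two facts give the lower bound. The comparisons follow from (2), (3) and (4). ∎

**Example 1.** Tebjou et al. (2023) run the transductive method with $n=2$, $d=15$ and $N=1000$. From (1) they infer an error below $0.45\%$ with confidence $99\%$.

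For these parameters $s=136$, and $k=45$ is admissible. Take $M=83$, $p=1/2000$ and $t=42$. Then $|T|$ has mean below $32.7$ and variance below $20$. Cantelli's inequality gives

$$\mathbb P(|T|\ge43)\le\frac{20}{20+10.3^2}<0.159,$$

and Chebyshev's inequality gives $\mathbb P(K>863)<10^{-4}$. Thus $\mathbb P(\mathcal E)/M>0.0101$, while $(M-1-t)p=2\%$.

By Lemma 2, there is a polynomial system whose coverage error exceeds $1.99\%$ with probability more than $1\%$. Under (1), that probability would be below $2\cdot10^{-9}$.

## 4. Limits of the In-sample Threshold

The moment matrix has size $s\times s$, so one might hope to replace $s(2d)$ by $s$ in (3). We show that this is impossible. Each training point adds exactly $1$ to the reciprocal of its own score. For sufficiently symmetric distributions, this effect outweighs all sampling fluctuations until the sample size is nearly $s^2$.

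### 4.1 Separation of Training and Test Scores

We use three standard inequalities for i.i.d. summands.

- **Matrix Chernoff** (Tropp, 2012). If $u_i\in\mathbb R^r$ are unit vectors with $\mathbb E\,u_iu_i^\top=I/r$, the spectrum of $\sum_{i\le m}u_iu_i^\top$ lies in $[0.9m/r,1.1m/r]$ except with probability $2re^{-m/(300r)}$.
- **Bousquet (2002).** Let $b=\sum_i\xi_i$, where the $\xi_i$ are centered, $\|\xi_i\|\le1$, and $\sum_i\mathbb E\langle w,\xi_i\rangle^2\le\sigma^2$ for all unit $w$. Except with probability $e^{-L}$,
$$\|b\|\le\mathbb E\|b\|+\sqrt{2L(\sigma^2+2\mathbb E\|b\|)}+L/3.$$
- **Maurer (2003).** If $V_i\ge0$, then $\mathbb P\bigl(\sum_i(V_i-\mathbb EV_i)\le-\tau\bigr)\le\exp\bigl(-\tau^2/(2\sum_i\mathbb EV_i^2)\bigr)$.

**Proposition 7.** For every $\theta\in(0,1)$, the following holds for all sufficiently large $C$. Let $u,u_1,\dots,u_m$ be i.i.d. unit vectors in $\mathbb R^r$, $r\ge2$, and put $B=\sum_iu_iu_i^\top$. Assume:

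1. $\mathbb E\,uu^\top=I/r$, and $\mathbb E\langle y,u\rangle^4\le\kappa/r^2$ for all unit $y$;
2. $Cr\log^2r\le m\le r^2/(C\kappa)$;
3. $\mathbb P\bigl(\sum_{i=2}^m\langle u_1,u_i\rangle^2<m/r-0.1\bigr)\le r^{-3}$.

Then, with probability at least $1-\theta$, the matrix $B$ is invertible and

$$\mathbb P\bigl(u^\top B^{-1}u>\max_iu_i^\top B^{-1}u_i\ \big|\ u_1,\dots,u_m\bigr)\ge1-\theta.$$

Assumption 3 follows from the others if $m\le r^2/(C\kappa\log r)$.

*Proof.* Since $\kappa\ge1$, assumption 2 forces $r\to\infty$ and $\kappa/r\to0$ as $C\to\infty$. We write $o(1)$ for quantities that tend to zero uniformly as $C\to\infty$.

For the last claim, Maurer's inequality with $\tau=0.05$ bounds the probability in assumption 3 by $\exp(-r^2/(800m\kappa))\le r^{-3}$.

For a unit vector $y$, put

$$a_i=\langle y,u_i\rangle,\qquad \xi_i=a_i(u_i-a_iy),\qquad b=\sum_i\xi_i.$$

Let $B_\perp$ be the compression of $B$ to $y^\perp$. With probability $1-o(1)$, the spectrum of $B$, and hence of every $B_\perp$, lies in $[0.9m/r,1.1m/r]$. On this event the Schur complement formula gives

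$$Z(y):=\frac1{y^\top B^{-1}y}=\sum_ia_i^2-b^\top B_\perp^{-1}b. \tag{7}$$

For fixed $y$, assumption 1 and Cauchy–Schwarz give

$$\mathbb E\xi_i=0,\qquad \|\xi_i\|^2=a_i^2-a_i^4\le1,\qquad \mathbb E\langle w,\xi_i\rangle^2\le\kappa\|w\|^2/r^2. \tag{8}$$

*Training points.* Condition on $u_j$ and take $y=u_j$. Then $a_j=1$ and $\xi_j=0$. The other summands satisfy (8), so $\mathbb E\|b\|\le\sqrt{m/r}$, and we may take $\sigma^2=1$ in Bousquet's inequality. Put $L=3\log r$, which is $o(1)\sqrt{m/r}$. We obtain $\|b\|^2\le1.08\,m/r$ except with probability $r^{-3}$.

We combine this with assumption 3 and take a union bound over $j\le m\le r^2$. With probability $1-o(1)$,

$$\min_jZ(u_j)\ge1+\Bigl(\frac mr-0.1\Bigr)-\frac{1.08}{0.9}=\frac mr-0.3.$$

*The test point.* Condition on $u$ and take $y=u$. The sum $\sum_ia_i^2$ has mean $m/r$ and variance at most $m\kappa/r^2\le1/C$. Also $\mathbb E\|b\|^2\ge(1-\kappa/r)m/r$. The terms in

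$$\|b\|^2=\sum_i\|\xi_i\|^2+2\sum_{i<j}\langle\xi_i,\xi_j\rangle$$

are uncorrelated, so (8) gives

$$\operatorname{Var}\|b\|^2\le\frac{m\kappa}{r^2}+\frac{2m^2\kappa}{r^3}\le\frac{3\kappa}r\Bigl(\frac mr\Bigr)^2.$$

By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_ia_i^2\le m/r+0.1$ and $\|b\|^2\ge0.55\,m/r$. Then (7) gives $Z(u)\le m/r-0.4$.

For large $C$, therefore, $B$ is invertible and $Z(u)<\min_jZ(u_j)$ with probability at least $1-\theta^2$. Markov's inequality, applied to the conditional failure probability, finishes the proof. ∎

### 4.2 Sample Complexity

Fix a large absolute $C$ for which Proposition 7 holds with $\theta=0.1$. Let $\nu$ be a compactly supported distribution on $\mathbb R^n$. Let $\phi_1,\dots,\phi_r$ be an orthonormal basis of the polynomials of degree at most $d$, viewed in $L^2(\nu)$. We call $u=r^{-1/2}(\phi_l(x))_{l\le r}$, with $x\sim\nu$, the *feature vector* of $\nu$. It always satisfies $\mathbb E\,uu^\top=I/r$.

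**Lemma 8.** Suppose that $s/4\le r<s$ and $m_0\ge2Cr\log^2r$, with $r\ge2$. Suppose that the feature vector of $\nu$ satisfies the hypotheses of Proposition 7 for all integers $m\in[m_0/2,2m_0]$. Then $N_{\rm in}(\epsilon,1/2)\ge m_0/(2\epsilon)$ for $\epsilon\le1/100$.

*Proof.* Put $N=\lfloor m_0/(2\epsilon)\rfloor\ge32m_0$. The vectors $v(x)$ with $x\in\operatorname{supp}\nu$ span a space of dimension $r$. Choose states $z_1,\dots,z_{s-r}$ whose vectors span a complement. Let $\mu$ give mass $m_0/N$ to $\nu$ and divide the rest equally among the $z_j$.

Let $m$ be the number of draws from $\nu$, and let $c_j$ be the number of draws of $z_j$. In a suitable basis, $A_{\mathcal D}=B\oplus\operatorname{diag}(c_j)$. So the scores are $u^\top B^{-1}u$ on $\operatorname{supp}\nu$ and $1/c_j$ at $z_j$.

We have $\mathbb Em=m_0$ and $\mathbb Ec_j\ge31m_0/s\ge4m_0/r$. Since $m_0/r\ge2C\log^2r$, Chernoff bounds show that, with probability at least $0.9$, we have $m\in[m_0/2,2m_0]$ and $c_j\ge2m_0/r$ for all $j$.

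The $m$ scores $u_i^\top B^{-1}u_i$ sum to $r$. Their maximum is thus at least $r/m\ge1/c_j$, so it is the threshold of $\hat S_{\rm in}$. By Proposition 7, with probability at least $0.8$ the coverage error is at least $0.9m_0/N>\epsilon$. Lemma 2 gives $N_{\rm in}>N$. ∎

**Theorem 9.** There is an absolute constant $C_0$ such that, for $\epsilon\le1/100$ and $\delta\le1/2$,

$$\text{(a)}\ \ N_{\rm in}\ge\frac s{32\epsilon},\qquad \text{(b)}\ \ N_{\rm in}\ge\frac{s(2d)}{C_0^d\,\epsilon\log n},\qquad \text{(c)}\ \ N_{\rm in}\ge\frac{n^2}{C_0\epsilon}\ \text{ if }d=1.$$

*Proof.* (a) This is the standard argument with rare atoms. Put $N=\lfloor s/(32\epsilon)\rfloor\ge2s$. Choose states $0,z_1,\dots,z_{s-1}$ on which interpolation in degree $d$ is uniquely solvable. Give each $z_j$ mass $1/(8N)$, and spread the rest uniformly on $[0,\eta]^n$.

With probability at least $3/4$, fewer than $(s-1)/2$ draws are atoms. Then $A_{\mathcal D}$ is almost surely invertible. If $z_j$ is not drawn, its Lagrange polynomial $P$ gives

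$$q_{\mathcal D}(z_j)\ge\frac{P(z_j)^2}{\sum_iP(x^i)^2}>1$$

for small $\eta$. All training scores are at most $1$, so $z_j\notin\hat S_{\rm in}$. The error therefore exceeds $(s-1)/(16N)\ge\epsilon$, and Lemma 2 applies.

(c) By (a), we may assume that $n$ is large. Let $r$ be the largest power of $4$ with $r\le n$, so that $s/4\le r<s$. In $\mathbb R^r$ there are $r/2+1$ orthonormal bases such that vectors from different bases have squared inner product $1/r$ (Cameron and Seidel, 1973).

Rotate one of them to the standard basis and discard it. After sign changes, the remaining $r^2/2$ vectors have the form $r^{-1/2}(1,x)$ with $x\in\{\pm1\}^{r-1}$. Let $\nu$ be uniform on these points $x$, padded with zeros to lie in $\mathbb R^n$. Its feature vector $u$ is uniform on the $r^2/2$ vectors.

The Gram matrix of the matrices $uu^\top-I/r$ is block diagonal, with blocks $I-\mathbf 1\mathbf 1^\top/r$. It has norm $1$, so $\sum_u(\langle y,u\rangle^2-1/r)^2\le1$ for every unit $y$. Hence assumption 1 holds with $\kappa=3$.

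Take $m_0=r^2/(6C)$, which gives assumption 2 for large $r$. The number of indices $i\ge2$ for which $u_i$ lies in the same basis as $u_1$ is binomial, with mean at most $4m_0/r\le r/120$. It exceeds $r/20$ with probability at most $2^{-r/20}\le r^{-3}$. Otherwise,

$$\sum_{i\ge2}\langle u_1,u_i\rangle^2\ge\frac{m-1-r/20}r\ge\frac mr-0.1.$$

This is assumption 3, and Lemma 8 gives (c).

(b) The case $d=1$ follows from (c), and the case $d>n$ from (a) and (2). For $2\le d\le n$, let $\nu$ be uniform on the unit sphere. Homogeneous polynomials of degree $d$ restrict injectively to the sphere, and $\|x\|^2-1$ vanishes on it. Hence

$$\frac s2\le\frac n{n+d}\,s\le r<s.$$

By rotation invariance, $\sum_l\phi_l^2$ is constant on the sphere, so $u$ is a unit vector.

Gaussian hypercontractivity gives $\|F\|_4\le3^{d/2}\|F\|_2$ for polynomials of degree at most $d$ in a standard Gaussian vector. For homogeneous $F$, the same inequality holds on the sphere. Indeed, the Gaussian radius $R$ is independent of the direction, and $\mathbb ER^{4j}\ge(\mathbb ER^{2j})^2$.

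On the sphere, every polynomial of degree at most $d$ is a sum of homogeneous polynomials of degrees $d$ and $d-1$. These are orthogonal by parity. Thus $\|P\|_4\le\sqrt2\,3^{d/2}\|P\|_2$, and assumption 1 holds with $\kappa=4\cdot9^d$.

If $r\ge4C^2\kappa\log^3r$, Lemma 8 applies with $m_0=r^2/(2C\kappa\log r)$. This gives (b), because $r^2\ge s(2d)/4$ and $\log r\le2d\log n$. Otherwise $r\le C_1^d$ for an absolute constant $C_1$. Then $s(2d)\le s^2\le2C_1^ds$, and (b) follows from (a). ∎

We now combine Theorem 9 with (2), Corollary 6 and $N_{\rm in}\ge N_{\rm tr}$. For $\epsilon\le1/100$ and $\delta\le1/6$, there are absolute constants $c,C_2>0$ such that

$$N_{\rm in}(\epsilon,\delta)\ge\frac c\epsilon\Bigl(\frac{s(2d)}{C_2^{\min(n,d)}\log n}+\log\frac1\delta\Bigr).$$

So (3) is optimal up to a factor $O(\log(1/\epsilon))$ in fixed dimension and for $d=1$. In any other fixed degree, it is optimal up to a further factor $O(\log n)$.

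**Example 2.** Let $d=1$, and let the states be uniform on the unit sphere. Here $r=s=n+1$, and the computation in part (b) gives $\kappa=36$. Proposition 7 applies directly. For an absolute constant $C'$ and

$$C'n\log^2n\le N\le \frac{n^2}{C'\log n},$$

the ellipsoid $\hat S_{\rm in}$ contains every training point, yet with probability at least $99\%$ it covers at most $1\%$ of the distribution. On the same data, the expected error of $\hat S_{\rm tr}$ is at most $1/(N+1)$.

## 5. Conclusion

Both methods pay for avoiding the calibration set. The transductive region needs order $s(d)+1/(\epsilon\delta)$ samples for $1/s(d)\le\delta\le1/6$. The in-sample threshold needs about $s(2d)/\epsilon$ samples when the dimension or the degree is fixed. The split method of Tebjou et al. (2023) has neither cost, and our results do not affect its guarantee.

These are worst-case statements. The distributions in Section 3 depend on $N$ and are concentrated on several very different scales. They rule out a better distribution-free guarantee, but they do not predict the error on a given benchmark.

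Three gaps remain. We do not know whether the factor $\log(1/\epsilon)$ in (3) is necessary. Our in-sample bound loses a factor $C_2^{\min(n,d)}\log n$. Finally, when $n$ is large and $\delta<1/s(d)$, we have not determined whether the transductive sample complexity continues to grow towards $s(2d)/\epsilon$.
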